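\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{When Competition Forces Posted Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms with zero costs compete in arbitrary menus of lotteries or quantities for a unit-demand agent with independent private valuations for $n$ goods. Contracting may be exclusive, or the agent may split her demand. Suppose that the valuations share an upper endpoint and have densities with uniformly bounded logarithmic derivatives. We prove that once $n$ passes a finite threshold, the game has exactly one equilibrium outcome, in pure or mixed strategies. Every good is sold at a posted price, no lottery is bought, and demand is never split. The densities may differ across goods and need not be regular or log-concave. Firms may own a bounded number of goods, provided that each good of a multiproduct firm has a negative valuation with probability bounded away from zero. For identical single-product firms whose density is non-increasing and does not fall too fast, such as the uniform density, the conclusion holds for every $n\ge2$ and for coarse correlated equilibria.
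\end{abstract}

\section{Introduction}

A monopolist facing multidimensional private information often wants a complicated menu (Thanassoulis, 2004; Lahr, Niemeyer, and Pycia, 2026). Most firms nevertheless post prices. A natural explanation is that they have competitors. This paper gives conditions under which that explanation is exactly right.

Our starting point is the menu-posting game of Ho (2026). Each firm sells one variety of a good, and a unit-demand agent has independent private valuations for the varieties. Under exclusive contracting, Ho shows that a firm's best responses are posted prices if its density satisfies $2f(\theta)+\theta f'(\theta)>0$, a condition called density-regularity. Without it, lotteries can be strictly better. For non-exclusive contracting, Ho treats two firms by reducing the agent's type to the difference of her valuations, and leaves larger markets open.

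These results give conditions under which posted prices \emph{survive} competition, since a single-product monopolist would post a price under any distribution. We ask whether competition \emph{produces} posted prices. Three cases test this: irregular distributions, firms that own several goods, and agents who can combine contracts from many firms.

Our main result, Theorem~\ref{thm:main}, covers all three. Suppose that the valuations are independent, share an upper endpoint, and have densities with bounded logarithmic derivatives. Suppose also that each firm owns a bounded number of goods, and that the agent dislikes each good of a multiproduct firm with probability bounded away from zero. If there are enough goods, the game has a unique equilibrium outcome, and it is that of Bertrand competition. The outcome is the same with and without exclusivity. The statement is exact at finite $n$. It allows arbitrary compact menus, asymmetric play, and mixed strategies.

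Theorem~\ref{thm:small} removes the size requirement for identical single-product firms with a non-increasing, slowly falling density. In particular, it settles the non-exclusive game with i.i.d.\ uniform valuations for every number of firms.

The proofs never characterize a best response to arbitrary menus. Without exclusivity that problem is multidimensional, and the agent's choice is a knapsack problem in which rivals' contracts can be complements. We instead let each firm deviate to posted prices and add up the gains. To first order, the sum is an affine functional of the agent's indirect utility, and it is at least half of the misallocation caused by the menus. The remainder is controlled by the variance of the agent's gain from the menus. We show that in a large market this variance is a small multiple of the same misallocation. In equilibrium the misallocation must therefore vanish.

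\subsection{Related Literature}

The closest paper is Ho (2026). With exclusivity and one good per firm, a best response is an optimal mechanism for a buyer with a private outside option. Gonczarowski, Immorlica, Li, and Lucier (2021) show that posted prices solve this problem when the outside option is independent and the valuation has decreasing marginal revenue or a monotone hazard rate. Those results hold for any number of rivals and any supports. Theorem~\ref{thm:main} does not contain them. It uses many close rivals in place of a shape restriction, and thereby reaches non-exclusive contracting and multiproduct firms.

Armstrong and Vickers (2001) and Rochet and Stole (2002) exhibit equilibria with simple efficient tariffs in covered markets with additive brand preferences. Biais, Martimort, and Rochet (2000) and Attar, Mariotti, and Salani\'e (2019) study non-exclusive competition with one-dimensional types, concentrating on equilibria in convex tariffs. Lucier and Saxena (2025) and Babaioff, Grofman, Lucier, and Saxena (2026) let a buyer visit two lottery sellers in sequence. They find Bertrand revenues in every pure Nash equilibrium when her valuations are publicly known. The outcome we obtain is that of the discrete-choice price game of Perloff and Salop (1985), in which posted prices are an assumption.

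Three ideas in the proof have precedents. Summing the principals' problems is a standard device in common agency (Martimort and Stole, 2012). Summing fixed deviations underlies the smoothness method of Roughgarden (2015). Integration by parts along paths in the type space goes back to Armstrong (1996), and paths of constant conditional quantiles appear in Haghpanah and Hartline (2015).

Section~\ref{sec:model} sets out the model and Section~\ref{sec:main} proves the main result. Section~\ref{sec:small} treats markets with few firms, and Section~\ref{sec:conclude} concludes.

\section{Model}\label{sec:model}

There are $n$ goods, produced at zero cost. They are partitioned among firms, and we identify a firm with the set $S$ of goods it owns. We write $S(i)$ for the owner of good $i$, and $j\sim i$ if $j\ne i$ has the same owner.

The agent's valuations $\theta_i$ are independent. Each has a distribution $F_i$ with a positive, continuously differentiable density $f_i$ on $[a_i,1]$, where $-1\le a_i\le0$. A negative valuation means that she would rather go without the good. With one good per firm and $a_i=0$, this is the environment of Ho (2026) with a common upper endpoint.

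A \textbf{contract} of firm $S$ is a pair $(q_S,t_S)$ with $q_S\in\mathbb R^S_{\ge0}$, $|q_S|\le1$, and $t_S\ge0$, where $|\cdot|$ denotes the sum of coordinates. A \textbf{menu} $M_S$ is a compact set of contracts containing $(0,0)$. Firms post menus simultaneously. The agent then takes one contract from each menu to maximize $\theta\cdot q-\sum_St_S$. In the \textbf{non-exclusive game} her only constraint is $|q|\le1$. In the \textbf{exclusive game}, at most one firm may have $q_S\neq0$.

Let $V(\theta)$ be her indirect utility, and $V_{-S}$ her indirect utility when firm $S$ is absent. The function $V$ is convex and non-decreasing, and
\[
0\le V_{-S}\le V\le\max\{0,\theta_1,\dots,\theta_n\},\qquad V=V_{-S}\ \text{ if }\theta_S\le0 .
\]
Almost everywhere, her optimal allocation is unique and equals $q=\nabla V$. She takes the cheapest contract delivering $q_S$, so firm $S$'s expected revenue $ER_S$ does not depend on tie-breaking. Write $ER=\sum_SER_S$.

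An \textbf{equilibrium} is a Nash equilibrium in pure or mixed strategies.\footnote{Menus carry the Hausdorff metric. Since $V$ is upper semicontinuous in the menus, allocations and payments are Borel measurable.} Expectations are over both valuations and menus, and $\E[X;A]$ means $\E[X\one_A]$.

Let $e_i$ be the $i$th unit vector. Firms \textbf{post prices} $p$ if $M_S=\{(0,0)\}\cup\{(e_i,p_i):i\in S\}$ for every $S$. A strategy profile induces the \textbf{Bertrand outcome} at $p$ if, with probability one, the allocation and every firm's payment are the same as when firms post $p$.

\section{Main Result}\label{sec:main}

\subsection{Characterization of Equilibrium}

\begin{definition}
Let $\Lambda\ge1$. A market is \textbf{$\Lambda$-bounded} if
\begin{enumerate}
\item[(i)] $|f_i'|\le\Lambda f_i$ for every good $i$;
\item[(ii)] every firm owns at most $\Lambda$ goods;
\item[(iii)] $a_i\le-1/\Lambda$ for every good $i$ whose owner has more than one good.
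\end{enumerate}
\end{definition}

For single-product firms only (i) matters. Every positive, continuously differentiable density on $[0,1]$ satisfies it for some $\Lambda$, however many peaks it has.

\begin{theorem}\label{thm:main}
For every $\Lambda\ge1$ there is $N(\Lambda)$ with the following property. Every $\Lambda$-bounded market with $n\ge N(\Lambda)$ goods has a price vector $p\in(0,1)^n$ such that, in both the exclusive and the non-exclusive game,
\begin{enumerate}
\item[(a)] posting $p$ is an equilibrium;
\item[(b)] every equilibrium, pure or mixed, induces the Bertrand outcome at $p$.
\end{enumerate}
\end{theorem}

We do not optimize $N(\Lambda)$, and the value produced by the proof is large. Some dependence on the distribution is unavoidable, for the reason given by Varian (1980).

\begin{proposition}\label{prop:need}
For every $n\ge2$ there is a positive, continuously differentiable density on $[0,1]$ such that, with $n$ single-product firms and i.i.d.\ valuations, no posted-price profile is an equilibrium of either game.
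\end{proposition}

\subsection{An Inequality for the Whole Industry}\label{sec:ineq}

This subsection applies to every $n$. Fix $p\in(0,1)^n$. The net valuation $z_i=\theta_i-p_i$ has upper endpoint $\bar z_i=1-p_i$, distribution $G_i$, and density $g_i$, with $g_i=0$ above $\bar z_i$. Put $\ell_i=-g_i'/g_i$ and $r_i=g_i/G_i$. We regard $V$ and $q$ as functions of $z$. Let
\[
m=\max\{0,z_1,\dots,z_n\},\qquad \gamma_j=m-z_j .
\]
Let $I$ be the good attaining $m$, with $I=0$ and $e_0=0$ if $m=0$. Let $W_i$ and $W_S$ be the same maximum with good $i$, respectively firm $S$, left out. When firms post $p$, good $i$ sells with probability
\[
Q_i=\int_0^{\bar z_i}K_i(x)\,dx,\qquad K_i(x)=g_i(x)\prod_{j\ne i}G_j(x).
\]
Define
\[
w_i(x)=\sum_{j\sim i}p_jr_j(x),\qquad
b_i(x)=\frac1{K_i(x)}\int_0^x(1-p_i\ell_i+w_i)K_i,\qquad w_0=b_0=0 .
\]
We have $\partial Q_i/\partial p_i=-K_i(\bar z_i)-\int_0^{\bar z_i}\ell_iK_i$, and $\partial Q_j/\partial p_i=\int_0^{\bar z_i}r_jK_i$ for $j\neq i$. The revenue of $S(i)$ therefore has the continuous derivative $K_i(\bar z_i)\,(b_i(\bar z_i)-p_i)$ with respect to $p_i$. We call $p$ \textbf{stationary} if $b_i(\bar z_i)=p_i$ for all $i$.

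Now take an arbitrary menu profile. Let $V_{-i}$ be $V$ evaluated at $\theta_i=a_i$, so that $V_{-i}\ge V_{-S(i)}$. The agent's gains relative to the prices $p$ are
\[
D=V-m,\qquad D_{-i}=V_{-i}-W_i,\qquad D_{-S}=V_{-S}-W_S .
\]
Note that $\nabla D=q-e_I$. The marginal contributions of a good and of a firm are $H_i=V-V_{-i}$ and $H_S=V-V_{-S}$. The \textbf{misallocation} is
\[
L=m-z\cdot q=m(1-|q|)+\sum_j\gamma_jq_j\ge0,\qquad \cL=\E[L].
\]
If $\cL=0$, then $q=e_I$ almost surely. In that case $D$ is constant, and it vanishes at $\theta=(a_1,\dots,a_n)$, so $V=m$. A firm that supplies nothing is paid nothing. Hence \emph{$\cL=0$ implies the Bertrand outcome at $p$.}

Finally, let $h_i=g_i\prod_{j\sim i}G_j$ and $\psi_S=\sum_{i\in S}p_ih_i$. A firm that deviates to the prices $(p_i)_{i\in S}$ earns $\E\int_{V_{-S}}^\infty\psi_S$. Linearizing at $V_{-S}=W_S$ and summing over firms gives the first-order total gain from these deviations:
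\[
\Gamma=\sum_ip_iQ_i-\sum_S\E[\psi_S(W_S)D_{-S}]-ER .
\]

\begin{proposition}\label{prop:agg}
If $p$ is stationary, then every menu profile in either game satisfies
\[
\Gamma\ge\E\Big[(m+b_I(m))(1-|q|)+\sum_{j\ne I}\alpha_jq_j-\sum_{j\sim I}p_jr_j(m)H_j\Big],
\]
where the last sum is empty if $I=0$, and
\[
\alpha_j=\gamma_j+p_j\Big(\frac{g_j(m)}{g_j(z_j)}-1\Big)+b_I(m)(1-\omega_j),\qquad
\omega_j=\frac{G_j(z_j)}{G_j(m)}\,\frac{g_j(m)}{g_j(z_j)} .
\]
\end{proposition}

\begin{proof}
The total payment is $\theta\cdot q-V=p\cdot q-L-D$, so
\begin{equation}\label{eq:rev}
\sum_ip_iQ_i-ER=\E[D+L-p\cdot\nabla D].
\end{equation}

For $i\in S$, independence gives $\E[h_i(W_S)D_{-S}]=\E[g_i(W_i)D_{-S};W_i=W_S]$, and $D_{-S}\le D_{-i}$ on this event. Off it, $W_i=z_l$ for some $l\sim i$, and
\[
\E[g_i(W_i)D_{-i};W_i=z_l]=\E[r_i(m)(D-H_i);I=l].
\]
Multiplying by $p_i$ and summing,
\begin{equation}\label{eq:sib}
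\sum_S\E[\psi_S(W_S)D_{-S}]\le\sum_ip_i\E[g_i(W_i)D_{-i}]-\E[w_I(m)D]+\E\sum_{j\sim I}p_jr_j(m)H_j .
\end{equation}

Next fix $z_{-i}$ with $W_i<\bar z_i$. Along the $i$th coordinate,
\[
D_{-i}=D(W_i)-\int_{a_i-p_i}^{W_i}q_i,\qquad
g_i(W_i)D(W_i)=g_i(\bar z_i)D(\bar z_i)+\int_{W_i}^{\bar z_i}(\ell_iD-\partial_iD)g_i .
\]
With $v_i(x)=\E[D\mid I=i,\ z_i=x]$, it follows that
\begin{equation}\label{eq:face}
\E[g_i(W_i)D_{-i}]=K_i(\bar z_i)v_i(\bar z_i)+\E[\ell_iD-\partial_iD;I=i]-\E\Big[\frac{g_i(m)}{g_i(z_i)}q_i;I\ne i\Big].
\end{equation}
Combining \eqref{eq:rev}--\eqref{eq:face} and dropping $\E[D;I=0]\ge0$ yields
\begin{align*}
\Gamma\ge{}&\E\Big[L+\sum_{j\ne I}p_j\Big(\frac{g_j(m)}{g_j(z_j)}-1\Big)q_j-\sum_{j\sim I}p_jr_j(m)H_j\Big]\\
&+\sum_i\Big[\int_0^{\bar z_i}(b_iK_i)'v_i-p_iK_i(\bar z_i)v_i(\bar z_i)\Big].
\end{align*}

Given $I=i$ and $z_i=x$, we can write $z_j=G_j^{-1}(U_jG_j(x))$ for $j\ne i$, with independent uniform $U_j$. These paths are Lipschitz in $x$, with $dz_j/dx=\omega_j$. By Fubini's theorem, $V$ is differentiable at almost every point of almost every path. Thus $v_i$ is Lipschitz and
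\begin{equation}\label{eq:path}
-v_i'(x)=\E\Big[1-|q|+\sum_{j\ne i}(1-\omega_j)q_j\ \Big|\ I=i,\ z_i=x\Big].
\end{equation}
Since $b_i(0)=0$ and $b_i(\bar z_i)=p_i$, the $i$th bracket in the last sum equals $-\int_0^{\bar z_i}b_iK_iv_i'$. Substituting \eqref{eq:path} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and the Role of Competition}\label{sec:proof}

From now on the market is $\Lambda$-bounded and $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line. In particular $c\le f_i\le C$. For goods of multiproduct firms, $F_j(0)\ge c$, so $r_j\le C$ on $[0,\infty)$. Lemmas~\ref{lem:price}, \ref{lem:loss}, \ref{lem:tail}, and \ref{lem:var} are proved in the appendix.

\begin{lemma}\label{lem:price}
There is a stationary $p$ such that, for all $i$ and $j$,
\begin{enumerate}
\item[(a)] $p_i$ and $Q_i$ lie in $[c/n,C/n]$, and $|p_i-p_j|\le C/n^2$;
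\item[(b)] $K_i(x)\le Ce^{-cn(x'-x)}K_i(x')$ for $0\le x\le x'\le\bar z_i$;
\item[(c)] $0\le b_i\le C/n$, and $|b_i(x)-p_j|\le C/n^2$ whenever $\bar z_j\le x\le\bar z_i$.
\end{enumerate}
\end{lemma}

We fix this $p$. Let $O_i=\int|\partial_iD|\,dz_i$ be the total variation of $D$ along the $i$th coordinate.

\begin{lemma}\label{lem:loss}
Every menu profile satisfies
\begin{enumerate}
\item[(a)] $\sum_j\E[H_j;I\ne j]+\sum_S\E[H_S;I\notin S]\le C\cL$;
\item[(b)] $\sum_i\E[O_i^2]+\sum_S\E[(D-D_{-S})^2]\le C\cL$;
\item[(c)] $\sum_j\E[q_j;m>\bar z_j]\le Cn\cL$.
\end{enumerate}
\end{lemma}

Proposition~\ref{prop:agg} and Lemma~\ref{lem:loss} extend to random profiles by averaging. If $m<\bar z_j$, then $|g_j(m)/g_j(z_j)-1|\le C\gamma_j$ and $\omega_j\le1+C\gamma_j$, so $\alpha_j\ge(1-C/n)\gamma_j$. If $m>\bar z_j$, then $\alpha_j=\gamma_j-p_j+b_I(m)\ge\gamma_j-C/n^2$. Also $p_jr_j(m)\le C/n$ for $j\sim I$. By Lemma~\ref{lem:loss}(a) and (c),
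\begin{equation}\label{eq:lower}
\Gamma\ge(1-C/n)\cL\ge\tfrac12\cL .
\end{equation}
This is where competition replaces regularity. Every term through which the shape of a density could favor a lottery is multiplied by a markup of order $1/n$.

Inequality \eqref{eq:lower} also implies that, in equilibrium, the agent rarely depends much on any two firms. Let $V_{-S,-S'}$ be her utility when $S$ and $S'$ are both absent.

\begin{lemma}\label{lem:tail}
In every equilibrium, $\Pr(1-V_{-S,-S'}>x)\le Ce^{-cnx}$ for all $x\ge0$ and all firms $S,S'$, possibly equal.
\end{lemma}

The error made by linearizing is governed by
\[
\cV=\frac1n\sum_S\Var(D_{-S}).
\]

\begin{lemma}\label{lem:dev}
In every equilibrium, $\Gamma\le C\cV$.
\end{lemma}

\begin{proof}
Fix $S$. All sums are over $i\in S$, and $h_i$ and $\psi_S$ inside expectations are evaluated at $W_S$. Let $X_i(x)=\int_x^\infty h_i$. By posting the prices $p_i+s$, the firm earns $\sum(p_i+s)\E X_i(V_{-S}+s)$. If its rivals post $p$, the derivative at $s=0$ vanishes by stationarity, which gives $\sum Q_i=\E\psi_S$. Hence $A=\sum\E h_i\ge c$.

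Let $d=\sum\E[h_iD_{-S}]/A$. This is a mean of $D_{-S}$ under a density bounded by $C$, so $\E(D_{-S}-d)^2\le C\Var(D_{-S})$. Since $-(1-V_{-S})\le D_{-S}\le\max_jp_j$, Lemma~\ref{lem:tail} gives $-C/n\le d\le\max_jp_j$. Choose $s=-d/2$. Then $0<p_j+s\le C/n$ for every $j$.

On $[-\min_jp_j,\infty)$, the function $h_i$ is $C$-Lipschitz except for a downward jump at $\bar z_i$. So $X_i(x)+Cx^2$ is convex there. The tangent inequality at $W_S$ and the equilibrium condition give
\begin{align*}
ER_S&\ge\sum(p_i+s)\big(Q_i-\E[h_i(D_{-S}+s)]-C\,\E(D_{-S}+s)^2\big)\\
&\ge\sum p_iQ_i-\E[\psi_SD_{-S}]+\frac{Ad^2}4-\frac Cn\big(\Var(D_{-S})+d^2\big).
\end{align*}
For large $n$ the coefficient of $d^2$ is positive. Drop that term and sum over firms.
\end{proof}

The last estimate uses competition a second time. To see the orders of magnitude, perturb the prices independently by $\pm\varepsilon$, with $\varepsilon\ll1/n$. The variance of the agent's gain is of order $\varepsilon^2$. She switches goods with probability of order $n\varepsilon$, so the misallocation is of order $n\varepsilon^2$. A separation of this kind holds for arbitrary equilibrium menus.

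\begin{lemma}\label{lem:var}
In every equilibrium, $\cV\le Cn^{-1/2}\cL$.
\end{lemma}

By \eqref{eq:lower} and Lemmas~\ref{lem:dev} and \ref{lem:var}, every equilibrium of either game satisfies
\[
\tfrac12\cL\le\Gamma\le Cn^{-1/2}\cL .
\]
For large $n$ this forces $\cL=0$, which proves Theorem~\ref{thm:main}(b).

\subsection{Existence of Equilibrium}

Because part (b) covers mixed strategies, it implies part (a). The next lemma holds for every $n$.

\begin{lemma}\label{lem:exist}
If every equilibrium of the exclusive game induces the Bertrand outcome at $p$, then posting $p$ is an equilibrium of both games.
\end{lemma}

\begin{proof}
Contracts with $t_S>1$ are never chosen, and the menus without them form a compact metric space. In the exclusive game $V=\max_SU_S$, where $U_S$ is the agent's utility from $M_S$ alone. Firm $S$ receives $(\theta\cdot\nabla V-V)\one\{\nabla_SV\ne0\}$.

When menus converge, the convex functions $V$ converge uniformly, and their gradients converge almost everywhere. If the limiting gradient is zero, the total payment tends to zero. Otherwise the same single firm is eventually chosen. By bounded convergence, payoffs are continuous. A game with finitely many players, compact metric strategy spaces, and continuous payoffs has a mixed equilibrium (Glicksberg, 1952).

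By hypothesis, $V=m$ for almost every menu profile of this equilibrium. Setting $\theta_j=a_j$ for $j\notin S$ shows that $U_S=\max\{0,\max_{i\in S}z_i\}$. Payoffs depend on menus only through the functions $U_S$, so posting $p$ is an equilibrium of the exclusive game. When all rivals post prices, a nonzero purchase from a deviating firm leaves no room for any other purchase. The deviator's payoffs are therefore the same in the non-exclusive game.
\end{proof}

\section{Markets with Few Firms}\label{sec:small}

With a non-increasing density, the linearization error has a favorable sign, and no variance estimate is needed. This also permits a weaker solution concept. A \textbf{coarse correlated equilibrium} is a distribution over menu profiles, independent of $\theta$, under which no firm gains by switching to a fixed menu.

\begin{theorem}\label{thm:small}
Let $n\ge2$ single-product firms face i.i.d.\ valuations on $[0,1]$ whose density satisfies
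\[
0\le-f'/f\le\max\{2,\,nf(1)\}.
\]
There is a common price $p$ such that, in both games, posting $p$ is an equilibrium and every coarse correlated equilibrium induces the Bertrand outcome at $p$.
\end{theorem}

The condition holds for every $n$ if $f$ is non-increasing, log-concave, and density-regular, because then $-f'/f\le-f'(1)/f(1)<2$.

\begin{proof}
Let $Y=\max\{p,\theta_2,\dots,\theta_n\}$. A common price is stationary exactly when $\E[1-F(Y)]=p\,\E f(Y)$. The left side is larger at $p=0$ and smaller at $p=1$, so a solution $p\in(0,1)$ exists. Monotonicity of $f$ gives $1-F(Y)\le(1-p)f(Y)$, so $p\le1/2$. The left side is one firm's sale probability, which is at most $1/n$, so also $p\le1/(nf(1))$. Thus $0\le p\ell_i\le1$.

It follows that $b_i\ge0$, $\omega_j\le1$, and $g_j(m)/g_j(z_j)\ge e^{-\gamma_j/p}$. Whenever $\gamma_j>0$,
\[
\alpha_j\ge\gamma_j-p(1-e^{-\gamma_j/p})>0 .
\]
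By Proposition~\ref{prop:agg}, $\Gamma\ge0$ for every menu profile, with strict inequality unless $\cL=0$.

The function $1-G_i$ is convex on $[0,\infty)$. A firm that deviates to $p$ therefore earns
\[
p\,\E[1-G_i(V_{-i})]\ge pQ_i-p\,\E[g_i(W_i)D_{-i}].
\]
So, profile by profile, the gains from these $n$ deviations add up to at least $\Gamma$. In a coarse correlated equilibrium their expectation is not positive, and hence $\cL=0$ almost surely. Lemma~\ref{lem:exist} completes the proof.
\end{proof}

\section{Concluding Remarks}\label{sec:conclude}

In a large $\Lambda$-bounded market, price competition is a consequence of equilibrium in menus. Allowing or banning lotteries, nonlinear tariffs, or split purchases leaves the outcome unchanged. This is so even for multiproduct firms, whose monopoly problem has no simple general solution.

Several questions remain. The common upper endpoint makes all goods close competitors, and we do not cover dominant firms, densities that vanish at the top, or correlated valuations. We do not know whether condition (iii) is needed for multiproduct firms. For three or more firms below the threshold, uniqueness in the non-exclusive game remains open outside the class of Theorem~\ref{thm:small}, even for log-concave densities.

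\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, M. (1996). Multiproduct nonlinear pricing. \emph{Econometrica}, 64.

Armstrong, M., \& Vickers, J. (2001). Competitive price discrimination. \emph{RAND Journal of Economics}, 32.

Attar, A., Mariotti, T., \& Salani\'e, F. (2019). On competitive nonlinear pricing. \emph{Theoretical Economics}, 14.

Babaioff, M., Grofman, Y., Lucier, B., \& Saxena, R. R. (2026). On competing sellers with substitutable goods. arXiv:2611.06595.

Biais, B., Martimort, D., \& Rochet, J.-C. (2000). Competing mechanisms in a common value environment. \emph{Econometrica}, 68.

Boucheron, S., Lugosi, G., \& Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3.

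Gonczarowski, Y. A., Immorlica, N., Li, Y., \& Lucier, B. (2021). Revenue maximization for buyers with costly participation. arXiv:2103.03980.

Haghpanah, N., \& Hartline, J. (2015). Reverse mechanism design. \emph{ACM Conference on Economics and Computation}.

Ho, Y.-T. (2026). Screening under competition. arXiv:2606.22720.

Lahr, P., Niemeyer, A., \& Pycia, M. (2026). Complex menus in discriminatory pricing. arXiv:2611.07128.

Lucier, B., \& Saxena, R. R. (2025). Approximately optimal mechanism design for competing sellers. arXiv:2505.19453.

Martimort, D., \& Stole, L. (2012). Representing equilibrium aggregates in aggregate games with applications to common agency. \emph{Games and Economic Behavior}, 76.

Perloff, J. M., \& Salop, S. C. (1985). Equilibrium with product differentiation. \emph{Review of Economic Studies}, 52.

Rochet, J.-C., \& Stole, L. (2002). Nonlinear pricing with random participation. \emph{Review of Economic Studies}, 69.

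Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62.

Thanassoulis, J. (2004). Haggling over substitutes. \emph{Journal of Economic Theory}, 117.

Varian, H. R. (1980). A model of sales. \emph{American Economic Review}, 70.
\par}

\appendix
\section{Omitted Proofs of Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:need}}

Take positive smooth densities converging weakly to equal masses at $0$ and $1$, and suppose that each admits a posted-price equilibrium. The price $1/2$ guarantees revenue $2^{-n-1}-o(1)$. Along a subsequence, equilibrium prices therefore converge to a point of $(0,1]^n$. Let $\underline p$ be its smallest coordinate.

If only one firm attains $\underline p$, it can raise its price slightly and still sell with probability tending to $1/2$, the largest possible limit. If two firms attain it, together they sell with probability at most $3/4+o(1)$. One of them then earns at most $3\underline p/8+o(1)$, whereas the price $0.9\,\underline p$ earns $0.45\,\underline p-o(1)$. Both cases contradict equilibrium. \qed

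\subsection{Proof of Lemma~\ref{lem:price}}

Let $\lambda=\sum_jf_j(1)\in[cn,Cn]$. Consider the box $|p_i-1/\lambda|\le\rho/n^2$, with $\rho$ to be chosen. Take $n$ so large that $2\rho/n^2\le\min\{1/n,1/\lambda\}$. Until $\rho$ is fixed, no constant below depends on it.

Put $\underline z=\min_j\bar z_j$, so that $\bar z_i-\underline z\le1/n$. The derivative $(\log K_i)'=-\ell_i+\sum_{j\ne i}r_j$ has three properties:
\begin{itemize}
\item it is at least $cn$ on $[0,\underline z)$;
\item it equals $\lambda+O(1+ny)$ at $\underline z-y$ for $0<y\le1/2$, since $r_j=f_j(1)+O(y+1/n)$ there;
\item it lies in $[-C,\lambda+C]$ on $[\underline z,\bar z_i]$.
\end{itemize}
The first and third properties give (b). The first and second give
\[
\Big|\frac{K_i(\underline z-y)}{K_i(\underline z)}-e^{-\lambda y}\Big|\le C(y+ny^2)e^{-cny}\qquad(0\le y\le1/2).
\]
The range $y>1/2$ contributes an exponentially small amount, so
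\[
\int_0^{\underline z}K_i=K_i(\underline z)\big(1/\lambda+O(n^{-2})\big).
\]
Also $1-p_i\ell_i+w_i=1+O(1/n)$, so $b_i(\bar z_i)=(1+O(1/n))\,Q_i/K_i(\bar z_i)$.

On the face $p_i=1/\lambda+\rho/n^2$ we have $\bar z_i=\underline z$, and hence $b_i(\bar z_i)\le1/\lambda+C/n^2$. Everywhere in the box, the third property gives
\[
Q_i\ge K_i(\underline z)\Big(\frac1\lambda-\frac C{n^2}\Big)+\frac{K_i(\bar z_i)-K_i(\underline z)}{\lambda+C}
\ge K_i(\bar z_i)\Big(\frac1\lambda-\frac{C}{n^2}\Big),
\]
and hence $b_i(\bar z_i)\ge1/\lambda-C/n^2$. Fix $\rho$ larger than these constants. The continuous function $b_i(\bar z_i)-p_i$ then has opposite signs on the two $i$th faces of the box. By the Poincar\'e--Miranda theorem, $n$ such functions have a common zero. This is the stationary $p$.

Since $G_j(\bar z_i)\ge1-C/n^2$, we have
\begin{equation}\label{eq:top}
\Pr(W_i<\bar z_i)\ge1-C/n .
\end{equation}
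Thus $c\le K_i(\bar z_i)\le C$, and (a) follows. Part (b) gives $0\le b_i\le C/n$. On $[\underline z,\bar z_i]$, the derivative $b_i'=1+O(1/n)-b_i(\log K_i)'$ is bounded. This interval has length at most $C/n^2$ and $b_i(\bar z_i)=p_i$, which proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:loss}}

\emph{The sums over goods in (a) and (b).} For fixed $z_{-j}$, Fubini's theorem gives
\[
\int_{z_j<W_j}H_j\,g_j\,dz_j=\int q_j\,\big(G_j(W_j)-G_j(z_j)\big)_+\,dz_j\le C\int\gamma_jq_j\,g_j\,dz_j .
\]
Taking expectations and summing over $j$ bounds the first sum in (a).

A function $\phi$ with values in $[0,1]$ satisfies $(\int\phi)^2\le4\int|x-x_0|\phi(x)\,dx$ for every $x_0$. Hence $\E[O_i^2]\le C\,\E[|z_i-W_i|\,|\partial_iD|]$. For $i\ne I$ the last integrand is $\gamma_iq_i$. For $i=I$ it is
\begin{equation}\label{eq:gap}
(z_i-W_i)(1-q_i)\le L,
\end{equation}
where the inequality holds because $z\cdot q\le z_iq_i+W_i(1-q_i)$. These integrands add up to at most $2L$.

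\emph{The sums over firms.} If $S=\{i\}$, then $H_S=H_i$ and $|D-D_{-S}|\le O_i$. For a multiproduct firm, replace each $\theta_j$ with $j\in S$, one at a time, by $\min\{\theta_j,\tilde\theta_j\}$. Here $\tilde\theta_j$ is an independent draw from $F_j$ conditioned to be negative. By (ii) and (iii), every intermediate type has density at most $C$ times that of $\theta$.

At the end, $V=V_{-S}$ and $D=D_{-S}$. The step that changes $\theta_j$ lowers $V$ by at most $H_j$ and changes $D$ by at most $O_j$, both evaluated just before that step. The event $I\notin S$ persists throughout. The sums over firms are therefore at most $C$ times the sums over goods.

\emph{Part (c).} Fix $j$. Types with $m>\bar z_j$ and $z_j<\bar z_j-1/2$ contribute at most $2\,\E[\gamma_jq_j]$. Put $y_u=(\bar z_j-u,z_{-j})$ for $u\in[0,1/2]$. The remaining types contribute at most
\[
C\,\E[D(y_0)-D(y_{1/2});W_j>\bar z_j].
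\]

Let $J=[1-1/n,1]$. For fixed $u$, the map $(\tau,z_{-j})\mapsto\tau y_u$ with $\tau\in J$ is injective and stays in the support of $z$. Its Jacobian is $(\bar z_j-u)\tau^{n-1}\ge c$. Each coordinate moves by at most $2/n$, so the joint density changes by a factor of at most $e^{2\Lambda}$. Hence every $\phi\ge0$ satisfies
\begin{equation}\label{eq:scale}
\E\int_J\phi(\tau y_u)\,d\tau\le C\,\E[\phi(z)].
\end{equation}
In particular, $V$ is differentiable almost everywhere on almost every such ray, and
\[
\frac d{d\tau}D(\tau y_u)=-L(\tau y_u)/\tau\le0 .
\]
On $\{W_j>\bar z_j\}$, it follows that for $\tau\in J$,
\[
D(y_0)-D(y_{1/2})\le\int_0^{1/2}q_j(\tau y_u)\,du+2\int_JL(\sigma y_{1/2})\,d\sigma .
\]
On this event $\gamma_j(\tau y_u)\ge u/2$. Average over $\tau\in J$ and apply \eqref{eq:scale} to obtain
\begin{align*}
\E[D(y_0)-D(y_{1/2});W_j>\bar z_j]&\le Cn\int_0^{1/2}\E[q_j;\gamma_j\ge u/2]\,du+C\cL\\
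&\le Cn\,\E[\gamma_jq_j]+C\cL .
\end{align*}
Summing over $j$ proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

\emph{The mean.} Let $y_S=\E[1-V_{-S}]$, and let $\bar y$ be its average over firms. By offering a single good at price $y_S/2$, firm $S$ sells with probability at least $c\,\E[1-V_{-S}-y_S/2]$. So $ER_S\ge cy_S^2$, and $ER\ge cn\bar y^2$ because there are at least $n/\Lambda$ firms. On the other hand, $\Gamma\ge0$, $\psi_S\le C/n$, and $-D_{-S}\le1-V_{-S}$ give $ER\le C/n+C\bar y$. Hence
\[
\E[1-V]\le\bar y\le C/n .
\]

\emph{Thinning.} Fix an integer $k\ge1$ and put $\pi=1/(\Lambda k)$. Define $\theta_j'\in[a_j,1]$ by
\[
1-F_j(\theta_j')=\min\{1,(1-F_j(\theta_j))/\pi\}.
\]
Then $1-\theta_j'\le Ck(1-\theta_j)$. At the contracts chosen by type $\theta$,
\[
1-V(\theta)=\sum_St_S+(1-|q|)+\sum_jq_j(1-\theta_j),
\]
and every term is nonnegative. Type $\theta'$ can take the same contracts, so $\E[1-V(\theta')]\le Ck/n$.

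The law of $\theta'$ is obtained by keeping each valuation independently with probability $\pi$ and setting the others to $a_j$. A firm keeps some valuation with probability at most $1/k$, and a firm that keeps none is of no use to the agent.

\emph{Independent groups.} Assign the firms independently and uniformly to $k$ groups. The utility available from a given group alone stochastically dominates $V(\theta')$. Say that a group fails if this utility is below $1-C_0k/n$. By Markov's inequality, we can choose $C_0$, depending only on $\Lambda$, so that a group fails with probability at most $1/4$.

Some fixed assignment then has average failure probability at most $1/4$. Under it, at least $k/2$ groups fail with probability at most $1/2$, and different groups fail independently. Removing $S$ and $S'$ affects at most two groups. Therefore
\[
\Pr(1-V_{-S,-S'}>C_0k/n)\le2^{2-k/2}\qquad\text{for every }k\ge1,
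\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

In this proof, let $v_i(x)=\E[D\mid I=i,\ z_i=x,\ M_{S(i)}]$. Formula \eqref{eq:path} holds with the extra conditioning. On $\{I\ne0\}$, write
\[
D-\E D=\big(D-v_I(m)\big)+\big(v_I(m)-v_I(\bar z_I)\big)+\big(v_I(\bar z_I)-\E D\big).
\]
Let $T_1,T_2,T_3$ be the expectations of the squares of these three terms over $\{I\ne0\}$.

\medskip
\emph{Step 1: $T_1\le Cn^{-1/2}\cL$.} We use the Efron--Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1). If $Z$ is a bounded function of independent variables, and each $Z_l$ is a bounded function that does not depend on the $l$th variable, then $\Var(Z)\le\sum_l\E(Z-Z_l)^2$.

Given $I=i$, $z_i$, and $M_{S(i)}$, the valuations $z_j$ with $j\sim i$ and the pairs $(z_S,M_S)$ with $S\ne S(i)$ are independent. Hence
\begin{equation}\label{eq:es}
T_1\le\E\Big[\sum_{j\sim I}H_j^2+\sum_{S\not\ni I}H_S^2;\ I\ne0\Big].
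\end{equation}
Put $\delta=n^{-1/2}$. By Lemma~\ref{lem:loss}(a), the terms with $H\le3\delta$ contribute at most $C\delta\cL$.

Call good $i$ \emph{cheap} if $M_{S(i)}$ contains a contract with $q_i-t\ge1-\delta$. That contract alone gives utility at least $\theta_i-2\delta$, whatever the other valuations. On $\{I=i\}$ we have $V\le\theta_i+C/n^2$. So if $I$ is cheap, every $H$ in \eqref{eq:es} is at most $3\delta$.

Let $\beta$ be the expected number of goods that are not cheap. On $\{I=i\}$, each $H$ in \eqref{eq:es} is bounded by a variable $1-V_{-S(i),-S}\le1$, which is independent of $M_{S(i)}$. By Lemma~\ref{lem:tail}, the terms with $H>3\delta$ contribute at most $C\beta ne^{-c\sqrt n}$.

It remains to bound $\beta$. Suppose that $i$ is not cheap and $V_{-S(i)}\ge1-\delta/2$. The agent then pays at most $\delta/2$ in total, so $1-q_i\ge\delta/2$. By \eqref{eq:gap} and independence,
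\[
\cL\ge\frac\delta2\sum_i\Pr(i\text{ is not cheap})\ \E\big[(z_i-W_i)_+;V_{-S(i)}\ge1-\delta/2\big].
\]
Since $g_i\le C$, we have $\E(z_i-W_i)_+\ge cQ_i^2\ge c/n^2$. By Lemma~\ref{lem:tail}, the restriction on $V_{-S(i)}$ removes at most $Ce^{-c\sqrt n}$. Thus $\beta\le Cn^{5/2}\cL$, and
\[
T_1\le C\big(n^{-1/2}+n^{7/2}e^{-c\sqrt n}\big)\cL\le Cn^{-1/2}\cL .
\]

\medskip
\emph{Step 2: $T_2\le C\cL/n$.} If $0<m<\bar z_j$, then $G_j(m)\ge cm$, so $|1-\omega_j|\le C\gamma_j/m$. If $m>\bar z_j$, then $\omega_j=0$. By \eqref{eq:path}, $|v_i'|\le C$ and
\[
|v_i'(s)|\le\E\Big[\frac{CL}s+\sum_jq_j\one\{s>\bar z_j\}\ \Big|\ I=i,\ z_i=s,\ M_{S(i)}\Big].
\]
The bound $|v_i'|\le C$ gives
\[
(v_i(x)-v_i(\bar z_i))^2\le C\int_x^{\bar z_i}(s-x)|v_i'(s)|\,ds .
\]
Lemma~\ref{lem:price}(b) gives $\int_0^s(s-x)K_i(x)\,dx\le C\min\{s/n,\,n^{-2}\}K_i(s)$. Integrating against $K_i(x)$ and exchanging the order of integration, we get
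\[
T_2\le\frac Cn\cL+\frac C{n^2}\sum_j\E[q_j;m>\bar z_j]\le\frac Cn\cL,
\]
where the last step is Lemma~\ref{lem:loss}(c).

\medskip
\emph{Step 3: $T_3\le C(\cL+\cV)/n$.} Let $S=S(i)$. Then $v_i(\bar z_i)=\E[D(\bar z_i,z_{-i})\mid W_i<\bar z_i,\ M_S]$. The pair $(D_{-S},W_i)$ is independent of $M_S$, and
\begin{gather*}
|D(\bar z_i,z_{-i})-D_{-S}|\le O_i+|D-D_{-S}|,\\
\big(\E[D_{-S}\mid W_i<\bar z_i]-\E D_{-S}\big)^2\le\frac Cn\Var(D_{-S}),\\
(\E D_{-S}-\E D)^2\le\E(D-D_{-S})^2 .
\end{gather*}
The second line follows from \eqref{eq:top} and the Cauchy--Schwarz inequality. Together these give
\[
\E(v_i(\bar z_i)-\E D)^2\le C\Big(\E[O_i^2]+\E(D-D_{-S})^2+\frac1n\Var(D_{-S})\Big).
\]
The event $I=i$ is independent of the menus and has probability at most $C/n$. Sum over $i$ and apply Lemma~\ref{lem:loss}(b).

\medskip
\emph{Step 4: conclusion.} By Lemma~\ref{lem:loss}(b), some good $i$ has $\E[O_i^2]\le C\cL/n$. On $\{I=0\}$, replace $z_i$ by an independent draw conditioned to be positive. This changes $D$ by at most $O_i$ and produces a type with $I=i$. Since $\Pr(z_i>0)\ge c$,
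\[
\E[(D-\E D)^2;I=0]\le\frac Cn\cL+C\,\E[(D-\E D)^2;I=i].
\]
Steps 1--3 now give $\Var(D)\le Cn^{-1/2}\cL+C\cV/n$. Finally, Lemma~\ref{lem:loss}(b) gives $\cV\le2\Var(D)+C\cL/n$. For large $n$, these two inequalities yield $\cV\le Cn^{-1/2}\cL$. \qed

\end{document}
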